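\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{myclaim}{Claim}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP/poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Compressing the stable part\\ in the popular roommates problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a roommates instance with strict preferences, an odd number $n$ of vertices, and minimum degree at least $n-c$. Every popular matching in it is known to split into a small popular part and a large stable part. We ask how much information the stable part contributes.

We show that a single split, computable in polynomial time, serves all popular matchings, and that its small side has at most $2(c-1)$ vertices. The instance can then be replaced in polynomial time by $O(c^3)$ bits that determine all possible popular parts. In particular, deciding whether a popular matching exists has a polynomial kernel in $c$. The cubic bound is optimal for describing the popular parts. For the decision problem, no polynomial-time compression to $O(c^{5/2-\varepsilon})$ bits exists unless $\NP\subseteq\coNPpoly$.
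\end{abstract}

\section{Introduction}

A roommates instance is a graph $G=(V,E)$ on $n$ vertices in which every vertex orders its neighbors strictly. An edge \emph{blocks} a matching if both of its ends would rather have this edge than what they have, and a matching without blocking edges is \emph{stable}. Two matchings can also be compared by letting the vertices vote. A matching that loses no such vote is \emph{popular}.

Stability implies popularity~\cite{Chu00}, and a stable matching can be found in polynomial time if there is one~\cite{Irv85}. Deciding whether a popular matching exists is $\NP$-complete~\cite{FKPZ19,GMSZ21}, even in complete graphs of even order~\cite{CK21}.

Odd order makes a difference. B\'erczi-Kov\'acs, Cseh, Kosztol\'anyi and M\'alyusz~\cite{BCKM21} solve the problem in $n^{c+O(1)}$ time if $n$ is odd and the minimum degree is at least $n-c$. They guess the uncovered vertices and $O(c)$ matching edges that contain all of the instability. The rest of the matching is a stable matching of the rest of the graph, subject to some constraints.

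This stable part occupies almost the whole instance, and its vertex set changes with the guess. How much of it matters? A priori it could hold a separate answer for each of exponentially many guesses, or it could be padding that $O(c)$ vertices can imitate.

\subsection{Our contribution}

We show that it is neither, the second under a standard complexity assumption. All of the following results are for strict preferences, odd $n$, and minimum degree at least $n-c$.

Our structural result removes the guessing from the decomposition (Theorem~\ref{thm:core}). In polynomial time we find a vertex $u$ and a \emph{core} $K$ of at most $2(c-1)$ vertices. Every popular matching leaves $u$ uncovered, uses no edge leaving $K$, and has all of its blocking edges inside $K$. It follows that popular matchings have at most $2^{\lfloor(c-1)/2\rfloor}$ different uncovered sets, regardless of $n$. This bound is attained.

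We then compress the instance to $O(c^3)$ bits, in time polynomial in $n$ with an exponent independent of $c$ (Theorem~\ref{thm:compress}). These bits determine which matchings of the core extend to popular matchings. They yield a polynomial kernel, and hence also the fixed-parameter algorithm that~\cite{BCKM21} asks for.

Finally we prove two lower bounds, both for graphs in which all missing edges meet one vertex. Describing the possible popular parts takes $\Omega(c^3)$ bits, unconditionally (Theorem~\ref{thm:lossless}). Preserving only the yes/no answer in polynomial time is impossible with $O(c^{5/2-\varepsilon})$ bits, unless $\NP\subseteq\coNPpoly$ (Theorem~\ref{thm:lower}). Under this assumption there is no kernel with $O(c)$ vertices, although the core has that size. For the decision problem we leave a gap between the exponents $5/2$ and $3$.

\subsection{Literature review}

For general instances, Kavitha~\cite{Kav19} gave a singly exponential algorithm, which also separates a stable part from the rest of the matching. The best running time we know of is $O^*(6.463^n)$~\cite{KWY26}. Polynomial kernels exist for some stable matching problems~\cite{GRSZ17}, but we know of none for the popular roommates problem. Dangerous vertices and the edge deletions in Claim~\ref{cl:helly} come from~\cite{BCKM21}, and Claims~\ref{cl:spread} and~\ref{cl:glue} adapt claims from there.

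In bipartite graphs, Kavitha~\cite{Kav18} studied the subgraph formed by all popular matchings. She showed that a dual certificate has constant parity on each of its components; see also~\cite[Lemma~3]{FKPZ19}. Our Claim~\ref{cl:tie} is a non-bipartite counterpart, related to the certificates of B\'erczi-Kov\'acs and Kosztol\'anyi~\cite{BK23}. In our setting that subgraph is $\NP$-hard to compute, so we use the popular mixed matchings of Kavitha, Mestre and Nasre~\cite{KMN11} instead. The term \emph{supporting matching} is from~\cite{Kav22}.

Our lower bounds encode truth values in the states of gadgets, as in~\cite{FKPZ19}, and arrange many inputs in a table, as Dell and Marx~\cite{DM12} do. The source gadget is a variant of an instance of Bir\'o, Irving and Manlove~\cite{BIM10}.

\section{Preliminaries}

We write $N(v)$ for the neighborhood of $v$, and $[q]=\{1,\dots,q\}$. The partner of $v$ in a matching $M$ is $M(v)$, with $M(v)=v$ if $v$ is uncovered. Being uncovered is worst for every vertex.

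An end $v$ of an edge $vw\notin M$ votes $+$ if it prefers $w$ to $M(v)$, and $-$ otherwise. Let $\wt_M(vw)$ be $2$ for a $(+,+)$ edge, $-2$ for a $(-,-)$ edge, and $0$ for all other edges, including those of $M$. Let $\wt_M(v)$ be $-1$ if $M$ covers $v$, and $0$ otherwise. The margin of a matching $L$ over $M$ is
\begin{equation}\label{eq:margin}
\Delta(L,M)=\sum_{e\in L}\wt_M(e)+\sum_{v:\,L(v)=v}\wt_M(v).
\end{equation}
Thus $M$ is popular if $\Delta(L,M)\le0$ for all $L$, which a maximum weight matching computation can test. A \emph{witness} for $M$ is a vector $\alpha\in\mathbb{R}^V$ with sum $0$ such that $\alpha_v+\alpha_w\ge\wt_M(vw)$ for all edges and $\alpha_v\ge\wt_M(v)$ for all vertices. By~\eqref{eq:margin}, a matching with a witness is popular.

Let $G_M$ be $G$ without the $(-,-)$ edges.

\begin{theorem}[Huang and Kavitha~\cite{HK13}]\label{thm:HK}
A matching $M$ is popular if and only if $G_M$ has (i) no alternating cycle with a blocking edge, (ii) no alternating path with two blocking edges, and (iii) no alternating path with a blocking edge and an uncovered end vertex.
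\end{theorem}

Let $M$ be popular. A \emph{danger path} is an alternating path in $G_M$ that contains a blocking edge and whose first and last edges are in $M$. Its two ends are \emph{dangerous}. Let $P(M)$ consist of the dangerous vertices and their partners. The edges of $M$ inside $P(M)$ form the \emph{popular part} of $M$.

Truncating a danger path shows that all of its vertices are in $P(M)$. By (iii), every blocking edge $ab$ lies on the danger path $M(a),a,b,M(b)$.

A probability distribution on matchings is a \emph{popular mixed matching} if a sample $L$ satisfies $\mathbb{E}\,\Delta(L,M)\ge0$ for every matching $M$. One exists by the minimax theorem. A matching is \emph{supporting} if it has positive probability in some popular mixed matching. Popular matchings are clearly supporting. If $M$ is popular, then no term in the expectation is positive, so
\begin{equation}\label{eq:tie}
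\Delta(L,M)=0\quad\text{for every supporting $L$ and every popular $M$.}
\end{equation}

A \emph{compression} is a polynomial-time map from instances to strings whose membership in a fixed language gives the answer. It is a \emph{kernel} if the output is an instance of the same problem. Its size is the output length as a function of $c$.

\textbf{Structure of the paper.} Section~\ref{sec:alg} describes the compression, and Section~\ref{sec:proof} proves it correct. Section~\ref{sec:ex} shows that the structural bounds are tight. The lower bounds on the size are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open questions.

\section{Our algorithm}\label{sec:alg}

The input has an odd number $n$ of vertices and minimum degree at least $n-c$. The algorithm first finds the core.
\begin{enumerate}
\item Compute the graph $H$ on $V$ formed by the edges of all supporting matchings. Compute the set $W$ of vertices that some supporting matching leaves uncovered.
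\item Choose a component $Q_0$ of $H$ of odd order and a vertex $u\in Q_0\cap W$. Put $Z=V\setminus(N(u)\cup\{u\})$.
\item Let $K$ be the union of the components $Q\neq Q_0$ of $H$ with $|Q|\le2|Q\cap Z|$. Put $k=|K|$ and $R=V\setminus K$.
\end{enumerate}

Next it records what the core may require of $R$. For $x\in K$, let $x_1,\dots,x_k$ be the neighbors of $x$ in $K$ in order of preference, padded with copies of $x$ itself. Note that $x_k=x$. Put
\[
R(x,j)=\{r\in N(x)\cap R: x\text{ prefers }r\text{ to }x_j\}.
\]
A pair $(x,j)\in K\times[k]$ is a \emph{demand}. A matching $S$ of $G[R]$ \emph{meets} it if every $r\in R(x,j)$ prefers $S(r)$ to $x$. Two demands, possibly equal, are \emph{compatible} if some stable matching of $G[R]$ meets both.

\begin{enumerate}
\setcounter{enumi}{3}
\item Output the \emph{summary}. It consists of $G[K]$ with its preferences, the list of demands with $R(x,j)=\emptyset$, one bit telling whether $G[R]$ has a stable matching, and the compatibility relation.
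\end{enumerate}

\section{Proof of correctness}\label{sec:proof}

\subsection{Tied matchings}

The first two claims hold in every instance.

\begin{myclaim}\label{cl:spread}
Let $M$ be popular and let $z$ be dangerous. Every neighbor of $z$ in $G_M$ lies in $P(M)$. In particular, $z$ has no uncovered neighbor in $G$.
\end{myclaim}
\begin{proof}
Take a danger path ending at $z$ and an edge $zv$ of $G_M$. If $v$ is on the path, we are done. Otherwise $v$ is covered by Theorem~\ref{thm:HK}(iii), and appending $v,M(v)$ gives another danger path. For the last statement, an edge at an uncovered vertex is never $(-,-)$.
\end{proof}

\begin{myclaim}\label{cl:tie}
Let $M$ be popular and let $\Delta(L,M)=0$. Then
\begin{enumerate}
\item[(a)] no edge of $L$ has exactly one end in $P(M)$;
\item[(b)] every vertex covered by $M$ but not by $L$ is dangerous.
\end{enumerate}
\end{myclaim}
\begin{proof}
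Let $Q$ be a path or cycle component of the symmetric difference of $L$ and $M$. Switching $M$ along $Q$ has margin at most $0$. These margins sum to $0$, so each of them is $0$. All vertices of $Q$ vote, so their number is even. Hence $Q$ is a cycle, a path with both end edges in $M$, or a path with both ends uncovered by $M$. For (a), it suffices to show that $Q$ is contained in $P(M)$ or disjoint from it.

Let $Q$ have $m_+$ blocking edges and $m_-$ edges labeled $(-,-)$. If $m_-\geq1$ or $Q$ is a path, deleting the $(-,-)$ edges cuts $Q$ into alternating paths of $G_M$. Each such piece has at most one blocking edge.
\begin{itemize}
\item If $Q$ is a path with end edges in $M$, then $m_+=m_-+1$ by~\eqref{eq:margin}. So all $m_-+1$ pieces are danger paths. Thus $Q\subseteq P(M)$ and the ends of $Q$ are dangerous, which proves (b).
\item If $Q$ is a cycle, then $m_+=m_-$. If this number is positive, then all $m_-$ pieces are danger paths, and $Q\subseteq P(M)$.
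\item If $Q$ is a path with uncovered ends, then $m_+=m_-$. If this number were positive, the two outer pieces would have no blocking edge by (iii). This would give $m_+\le m_--1$.
\end{itemize}

It remains to treat $m_+=m_-=0$, where $Q$ lies in $G_M$ and is a cycle or a path with uncovered ends. Suppose that $Q$ meets $P(M)$. As $Q$ is closed under taking partners, it contains a dangerous vertex $z$. Take a danger path ending at $z$. Let $ab$ be its blocking edge, with $b$ closer to $z$.

First assume that $a,b$ are not both in $Q$. If $a\notin Q$, follow the danger path from $M(a)$ through $a,b$ to its first vertex $v$ in $Q$. If $a\in Q$, take the path $M(b),b,a$ and put $v=a$. In both cases the path meets $Q$ only in $v$, and its last edge is not in $M$. Continue along $Q$, starting with $vM(v)$. If $Q$ is a path, we reach an uncovered vertex, contrary to (iii). If $Q$ is a cycle, we stop just before returning to $v$ and obtain a danger path containing all vertices of $Q$.

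Now assume that $a,b\in Q$. Walk along $Q$ from $a$, starting with $aM(a)$. Reaching an end of $Q$ before $b$ would violate (iii). Reaching $b$ by an edge of $M$ would violate (i). So the walk reaches $b$ by an edge of $L$, and goes on with $bM(b)$. By symmetry it then reaches $a$ by an edge of $L$, so $Q$ is a cycle. Replacing these two edges of $L$ by $ab$ gives a danger path containing all vertices of $Q$.
\end{proof}

Conversely, switching along a danger path has margin $0$ and uncovers its ends. So a covered vertex is dangerous if and only if some matching tied with $M$ leaves it uncovered. One maximum weight matching computation decides this.

\subsection{The core}

\begin{theorem}\label{thm:core}
Let $n$ be odd and the minimum degree at least $n-c$. Steps 1--3 run in polynomial time, and $|K|\le2(c-1)$. Every popular matching $M$ leaves $u$ uncovered, has no edge between $K$ and $R$, and satisfies $P(M)\subseteq K$.
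\end{theorem}
\begin{proof}
For Step~1 we argue as in~\cite{KMN11}. The edge probabilities of a mixed matching form a point $p$ of the matching polytope, and every point arises in this way. By~\eqref{eq:margin}, each condition $\mathbb{E}\,\Delta(L,M)\ge0$ is a linear inequality in $p$ with small integer coefficients. For fixed $p$, this expectation is an affine function of the incidence vector of $M$. A violated inequality can therefore be found by a maximum weight matching computation. The matching polytope also has a polynomial separation algorithm, so the ellipsoid method optimizes over the feasible $p$~\cite{GLS88}. Now $e\in H$ if and only if $\max p_e>0$, and $v\in W$ if and only if $\min\sum_{e\ni v}p_e<1$.

As $n$ is odd, $Q_0$ exists. Any supporting matching misses a vertex of $Q_0$, so $u$ exists. Moreover $|K|\le2|Z|\le2(c-1)$.

Let $M$ be popular. Then $M\subseteq H$, so no edge of $M$ leaves $K$. By~\eqref{eq:tie} and Claim~\ref{cl:tie}(a), $P(M)$ is a union of components of $H$. Each of these is perfectly matched by $M$, so $Q_0$ is not among them. Thus $u$ is not dangerous. Since $u\in W$, Claim~\ref{cl:tie}(b) shows that $M$ leaves $u$ uncovered.

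By Claim~\ref{cl:spread}, all dangerous vertices lie in $Z$. In a component $Q\subseteq P(M)$, every edge of $M$ has a dangerous end. Hence $|Q|\le2|Q\cap Z|$ and $Q\subseteq K$.
\end{proof}

\begin{corollary}\label{cor:sets}
Under the same assumptions, at most $2^{\lfloor(c-1)/2\rfloor}$ sets occur as the set of uncovered vertices of a popular matching.
\end{corollary}
\begin{proof}
A popular matching $M$ covers $V\setminus W$. By Claim~\ref{cl:tie}(b), it covers $w\in W$ exactly when the component of $w$ lies in $P(M)$, and then $w$ is dangerous.

Consider a component $Q$ that meets $W$, lies in $P(M)$, and is disjoint from $P(M')$, where $M,M'$ are popular. Then $|Q|$ is even and $Q\cap W\subseteq Z$. Inside $Q$, the matching $M'$ misses exactly $Q\cap W$, so $|Q\cap W|\ge2$. There are thus at most $|Z|/2$ such components. Knowing which of them lie in $P(M)$ determines the uncovered set of $M$.
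\end{proof}

\subsection{Extending a matching of the core}

\begin{myclaim}\label{cl:glue}
The popular matchings of $G$ are exactly the unions $M=M_K\cup S$ such that
\begin{enumerate}
\item $M_K$ is popular in $G[K]$ and $S$ is stable in $G[R]$;
\item no edge $xr$ with $x\in K$ and $r\in R$ blocks $M$, and such an edge is $(-,-)$ whenever $x$ is dangerous for $M_K$ in $G[K]$.
\end{enumerate}
Moreover, $M$ and $M_K$ have the same popular part.
\end{myclaim}
\begin{proof}
Let $M$ be popular. By Theorem~\ref{thm:core} it splits into $M_K$ and $S$, and its blocking edges and danger paths lie in $K$. A matching beating $M_K$ in $G[K]$ would, together with $S$, beat $M$. The $(-,-)$ labels follow from Claim~\ref{cl:spread}.

Conversely, assume both conditions. Then all blocking edges lie in $K$. Suppose that $G_M$ contains a path or cycle forbidden by Theorem~\ref{thm:HK}. It is not contained in $K$, because $M_K$ is popular. Follow it from a blocking edge $ab$, say through $b$, to the first edge $xr$ leaving $K$. This edge is not in $M$, so $x$ was reached by an edge of $M$. The vertex $a$ is covered, as $M_K$ is popular. Hence $M(a),a,b,\dots,x$ is a danger path in $G[K]$. So $xr$ is $(-,-)$, contradicting $xr\in G_M$.
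\end{proof}

The next claim rests on the classical median property of stable matchings~\cite{GI89}, whose short proof we include.

\begin{myclaim}\label{cl:helly}
A non-empty set of pairwise compatible demands, each compatible with itself, is met by a single stable matching of $G[R]$. Such a matching can be found, and compatibility can be tested, in polynomial time.
\end{myclaim}
\begin{proof}
Two stable matchings $S,S'$ of a graph are both popular, so they tie. No term of~\eqref{eq:margin} is positive, so all terms vanish. Hence $S$ and $S'$ cover the same vertices. Also, on every edge of $S\setminus S'$, one end prefers $S$ and the other prefers $S'$.

Given three stable matchings, assign to each vertex the median of its three partners. Suppose that $S_1(v)\succeq_v S_2(v)\succeq_v S_3(v)$ and $w=S_2(v)\ne v$. By the above, $S_3(w)\succeq_w v\succeq_w S_1(w)$, so the assignment is a matching. If an edge blocked it, each end would vote $+$ in two of the three matchings, and the edge would block one of them. So the median is stable. It meets every demand that two of the three matchings meet.

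We use induction on the number of demands. If there are at least three, pick three of them. For each of these, take a stable matching meeting all the other demands. Their median meets all demands.

For the algorithm, consider each given demand $(x,j)$ and each $r\in R(x,j)$. Delete the edges $rr'$ of $G[R]$ such that $r$ prefers $x$ to $r'$. A matching is stable in $G[R]$ and meets the demands if and only if it is stable in the reduced graph and covers all these vertices $r$. Indeed, a deleted edge $rr'$ cannot block once $r$ is covered in the reduced graph. All stable matchings of the reduced graph cover the same vertices, so one run of Irving's algorithm~\cite{Irv85} suffices.
\end{proof}

\subsection{Correctness and size}

\begin{theorem}\label{thm:compress}
Let $n$ be odd and the minimum degree at least $n-c$. The summary can be computed in polynomial time and written with $O(c^3)$ bits. From it, one can decide in time polynomial in $c$ whether a given matching of $G[K]$ extends to a popular matching of $G$ by edges of $G[R]$. In particular, it determines all popular parts, as matchings on $K$.
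\end{theorem}
\begin{proof}
The running time follows from Theorem~\ref{thm:core} and Claim~\ref{cl:helly}. The sets $R(x,j)$ grow with $j$. So for fixed $x,y\in K$, the pairs $(i,j)$ for which $(x,i)$ and $(y,j)$ are compatible form a down-closed subset of $[k]^2$. Its boundary is a monotone lattice path, which takes $2k$ bits. The compatibility relation thus takes $O(k^3)$ bits, and the other data take $O(k^2\log k)$ bits.

Given $M_K$, test its popularity in $G[K]$ and find its dangerous vertices. Let $M_K(x)=x_j$. If $x$ is not dangerous, then Condition~2 of Claim~\ref{cl:glue} at $x$ says that $S$ meets $(x,j)$. If $x$ is dangerous, it says that $R(x,j)=\emptyset$ and $S$ meets $(x,k)$. By Claim~\ref{cl:helly}, the summary tells whether a stable matching $S$ satisfies all these conditions.
\end{proof}

\begin{corollary}
On graphs of odd order and minimum degree at least $n-c$, the popular roommates problem has a kernel of size polynomial in $c$. It can be solved in $n^{O(1)}+2^{O(c\log c)}$ time.
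\end{corollary}
\begin{proof}
By Theorem~\ref{thm:compress}, the summaries of yes-instances can be recognized in $\NP$, with $M_K$ as the certificate. Reduce this to the $\NP$-complete popular roommates problem, and add an isolated vertex if the resulting order is even. The new instance has size $c^{O(1)}$. For the running time, try all matchings of $G[K]$ against the summary.
\end{proof}

\section{Example}\label{sec:ex}

The bounds in Theorem~\ref{thm:core} and Corollary~\ref{cor:sets} are attained. Let $c=2m+1$. Take a vertex $u$ and $m$ disjoint paths $a_i,r_i,s_i,b_i$. Join all pairs of vertices, except pairs inside the set $\{u,a_1,b_1,\dots,a_m,b_m\}$. The minimum degree is $n-c$. The preference lists begin as follows:
\[
a_i:\ r_i,\dots\qquad r_i:\ s_i,a_i,\dots\qquad s_i:\ r_i,b_i,\dots\qquad b_i:\ s_i,\dots
\]
On each path, choose either $\{r_is_i\}$ or $\{a_ir_i,s_ib_i\}$. Put $\alpha=1$ on $r_i,s_i$ and $\alpha=-1$ on $a_i,b_i$ for the paths of the second kind, and $\alpha=0$ elsewhere. Every covered vertex votes $-$ on all edges outside the paths. These edges therefore have weight at most $0$, and weight $-2$ if one end has $\alpha=-1$. The path edges satisfy the witness inequality with equality.

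All $2^m$ matchings are thus popular, and their uncovered sets differ. If we always make the second choice, then $P(M)$ has $4m=2(c-1)$ vertices.

\section{Lower bounds}\label{sec:lower}

\subsection{The construction}

Both lower bounds use instances built from a \emph{scheme}, which has three ingredients.
\begin{itemize}
\item There is a set of Boolean \emph{variables}, including two constants $\zero$ and $\one$.
\item There is a set of \emph{boards}. A board has an order $q$, a variable called its \emph{activator}, and $q^2$ \emph{cells} $(a,t)\in[q]^2$. A cell may carry a variable called its \emph{selector}. Different cells of one board carry different selectors.
\item There is a set of \emph{conflicts}. A conflict is a pair of cells from different boards.
\end{itemize}

The instance consists of a vertex $u$ and the following \emph{blocks}. We first give the preferences on the block edges.
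\begin{itemize}
\item The \emph{source} has four vertices, with lists
\[
z_1:\ z_2,z_3,z_4\qquad z_2:\ z_3,z_1\qquad z_3:\ z_1,z_2,z_4\qquad z_4:\ z_3,z_1.
\]
Its perfect matchings are $F_1=\{z_1z_2,z_3z_4\}$ and $F_2=\{z_2z_3,z_1z_4\}$. They are blocked by $z_2z_3$ and by $z_1z_3$, respectively.
\item A variable $v$ is an edge $v^+v^-$.
\item A board of order $q$ is a complete bipartite graph with sides $X=\{x_{a,\sigma}\}$ and $Y=\{y_{a,\sigma}\}$, where $a\in[q]$ is read modulo $q$ and $\sigma\in\{0,1\}$. For $t\in[q]$, the edge $x_{a,\sigma}y_{a+t,\tau}$ has \emph{height} $2t-1$ if $\sigma=\tau$, and $2t$ otherwise. Every vertex has one edge of each height in $[2q]$. Vertices of $X$ prefer lower edges, and vertices of $Y$ prefer higher ones.
\item A conflict is a cycle $r_1r_2r_3r_4$ in which $r_i$ prefers $r_{i+1}$ to $r_{i-1}$. In each of its two perfect matchings, exactly one of $r_1,r_2$ has its first choice.
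\end{itemize}

The blocks are joined by three kinds of \emph{links}.
\begin{itemize}
\item The \emph{activation links} are $z_1\one^+$, $z_2\one^+$, and $g^-x$ for each board with activator $g$ and each $x$ in its side $X$. The end named first ranks the link below its block edges. The other end ranks it above its block edges.
\item A cell $(a,t)$ with selector $s$ has the \emph{selector link} $y_{a+t,1}s^+$. The board vertex ranks it between its edges of heights $2t$ and $2t-1$. The vertex $s^+$ ranks it below $s^-$.
\item A conflict has two \emph{conflict links}. If its $i$th cell is $(a,t)$, then $r_i$ is joined to the vertex $x_{a,0}$ of that cell's board. The board vertex ranks the link between its edges of heights $2t-1$ and $2t$. The vertex $r_i$ ranks it between its two block edges.
\end{itemize}

The neighbors of $u$ are $\zero^-$, all vertices $v^+$, all $X$-vertices, and all conflict vertices. They rank $u$ below their block edges and links. Every remaining pair of vertices other than $u$ becomes a \emph{filler edge}, and filler edges come last in all lists. Unspecified comparisons are arbitrary.

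The order of the graph is odd, and all missing edges meet $u$. We can therefore take
\begin{equation}\label{eq:c}
c=4+\#\text{variables}+2\sum_{\text{boards}}(\text{order of the board}).
\end{equation}
The number of conflicts does not affect $c$.

Given a perfect matching of a board, the height of a vertex is the height of its matching edge. The cell $(a,t)$ is \emph{raised} if $x_{a,0}$ has height at least $2t$. For $t\in[q]$ and $C\subseteq[q]$, let $S(t,C)$ match $x_{a,0}$ and $x_{a,1}$ at height $2t$ if $a\in C$, and at height $2t-1$ otherwise. It raises the cells $(a',t')$ with $t'<t$, the cells $(a,t)$ with $a\in C$, and no others.

\begin{myclaim}\label{cl:board}
Each $S(t,C)$ is a stable perfect matching of the board. In any stable perfect matching of the board, the cell $(a,t)$ is raised if and only if $y_{a+t,1}$ has height at least $2t$.
\end{myclaim}
\begin{proof}
The height of a blocking edge lies strictly between the heights of its ends. This is impossible in $S(t,C)$.

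For the second statement, let $X'\subseteq X$ and $Y'\subseteq Y$ be the vertices of height greater than $2t$. Then $|X'|=|Y'|$. The edges of height $2t$ form a perfect matching of the board, and by stability it maps $X'$ into $Y'$. So it maps $X'$ onto $Y'$. The edge $x_{a,0}y_{a+t,1}$ has height $2t$. Hence one of its ends has height greater than $2t$, or equal to $2t$, exactly when the other does.
\end{proof}

\subsection{Popular matchings of the construction}

\begin{myclaim}\label{cl:regular}
Every popular matching is a union of perfect matchings of the blocks.
\end{myclaim}
\begin{proof}
We compare a popular matching $M$ with two matchings $L_1,L_2$ of this form. They use $F_1$ and $F_2$ in the source, heights $1$ and $2q$ in every board, and the two different perfect matchings in every conflict block. Put $w=\wt_{L_1}+\wt_{L_2}$. Define $\beta(z_3)=2$, $\beta(z_4)=-2$ and $\beta(\one^\pm)=\pm\frac12$. Let $\beta=1$ on all sides $X$, $\beta=-1$ on all sides $Y$, and $\beta=0$ elsewhere. Then $\beta$ sums to $0$, and we have the following values.
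\begin{center}
\begin{tabular}{l|c|c}
edge & $w$ & sum of $\beta$ on its ends\\\hline
$z_1z_3$, $z_2z_3$ & $2$ & $2$\\
$z_1z_4$ & $-2$ & $-2$\\
other block edge & $0$ & $0$\\
edge at $u$ & $0$ & $\ge0$\\
activation link & $0$ & $\ge1/2$\\
selector link & $-2$ & $\ge-1$\\
conflict link & $0$ & $1$\\
filler edge & $-4$ & $\ge-3$
\end{tabular}
\end{center}
Also $w(u)=0=\beta(u)$. For $v\ne u$ we have $w(v)=-2\le\beta(v)$, with equality only for $v=z_4$. By~\eqref{eq:margin},
\[
0\le\Delta(M,L_1)+\Delta(M,L_2)\le\sum_v\beta(v)=0.
\]
So $M$ uses no link or filler edge, and it covers every vertex except possibly $z_4$ and $u$. The vertices $z_1,z_2,z_3$ are matched inside the source, so $z_4$ is covered. As $n$ is odd, $u$ is uncovered.
\end{proof}

\begin{myclaim}\label{cl:scheme}
Fix a perfect matching of every board. These extend to a popular matching if and only if each is stable in its board and there is an assignment of the variables, with $\zero=0$ and $\one=1$, such that
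\begin{enumerate}
\item[(a)] every cell with selector $0$ in a board with activator $1$ is raised;
\item[(b)] no conflict consists of two raised cells.
\end{enumerate}
\end{myclaim}
\begin{proof}
Let $M$ be a popular extension. By Claims~\ref{cl:regular} and~\ref{cl:spread}, no neighbor of $u$ is dangerous. A blocking edge $xy$ inside a board would make the $X$-vertex $M(y)$ dangerous, so the boards are matched stably. If both cells of a conflict were raised, one of its links would block. The partner of $r_1$ or $r_2$ would then be dangerous. This proves (b).

Set $v=1$ if $v^-$ is dangerous, and $v=0$ otherwise. As $v^+$ is not dangerous, $v=1$ is equivalent to $v^+\in P(M)$. We have $\zero=0$, because $\zero^-$ is adjacent to $u$. One of $z_1,z_2$ is dangerous and all activation links are in $G_M$, so $\one=1$ by Claim~\ref{cl:spread}.

In the same way, a board with activator $1$ has $X\subseteq P(M)$, so all of its $Y$-vertices are dangerous. Let its cell $(a,t)$ have selector $s=0$. Then $s^+\notin P(M)$, so the selector link is $(-,-)$ by Claim~\ref{cl:spread}. Thus $y_{a+t,1}$ has height at least $2t$, and Claim~\ref{cl:board} gives (a).

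For the converse, add $F_1$ and all edges $v^+v^-$ to the board matchings. In a conflict block, give $r_1$ its first choice if the first cell is raised, and give $r_2$ its first choice otherwise. By (b), no conflict link blocks.

Put $\alpha=1$ on $z_2,z_3$ and $\alpha=-1$ on $z_1,z_4$. Put $\alpha(v^\pm)=\pm v$, identifying a variable with its value. In a board with activator $g$, put $\alpha=g$ on $X$ and $\alpha=-g$ on $Y$. Let $\alpha=0$ elsewhere. We check that $\alpha$ is a witness. Its sum is $0$, and the vertex inequalities are clear.

The five source edges satisfy the edge inequality with equality. Filler edges have weight $-2$, so they satisfy it too. Every other edge has weight at most $0$. Among these, only a selector link with activator $1$ and selector $0$ has a negative $\alpha$-sum, namely $-1$. By (a) and Claim~\ref{cl:board}, such a link has weight $-2$.
\end{proof}

\subsection{Describing the popular parts}

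Both bounds use the following observation on two boards of order $q$. Suppose that the first is matched by $S(t,\{a\})$ and the second by $S(q+1-t,\{b\})$. Then
\begin{equation}\label{eq:lookup}
\begin{gathered}
\text{cell $(a',t')$ of the first and cell $(b',q+1-t')$ of the second}\\
\text{are both raised if and only if $(a',b',t')=(a,b,t)$.}
\end{gathered}
\end{equation}
Indeed, the first cell needs $t'\le t$ and the second needs $t'\ge t$.

\begin{theorem}\label{thm:lossless}
For every $q$ there are $2^{q^3}$ instances of odd order and minimum degree $n-c$, where $c=4q+6$, with pairwise different families of popular parts. All these popular parts lie on a common set of $8q+6$ vertices. Hence a description that determines the family, even up to renaming vertices, needs $\Omega(c^3)$ bits in the worst case.
\end{theorem}
\begin{proof}
Use only the variables $\zero,\one$, and two boards of order $q$ with activator $\one$ and no selectors. Let $\Phi\subseteq[q]^3$. For each $(a,b,t)\in\Phi$, put cell $(a,t)$ of the first board in conflict with cell $(b,q+1-t)$ of the second.

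By the proof of Claim~\ref{cl:scheme}, $P(M)$ always consists of the source, the block of $\one$, and both boards. By Claim~\ref{cl:scheme} and~\eqref{eq:lookup}, the matchings $S(t,\{a\})$ and $S(q+1-t,\{b\})$ occur together in a popular part exactly when $(a,b,t)\notin\Phi$. So the family determines $\Phi$. Renaming reduces the count by a factor of at most $(8q+6)!=2^{o(q^3)}$.
\end{proof}

\subsection{Deciding existence}

We use the following case of the Complementary Witness Lemma of Dell and van Melkebeek~\cite{DvM14}, which extends a result of Fortnow and Santhanam~\cite{FS11}. Let $d$ be a positive integer. Suppose that a polynomial-time algorithm maps any $\ell^d$ instances of \textsc{3-Sat}, each of length $\ell$, to a string of length $O(\ell^d)$. Suppose also that this string lies in a fixed language exactly when at least one instance is satisfiable. Then $\NP\subseteq\coNPpoly$.

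\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$. Unless $\NP\subseteq\coNPpoly$, the popular roommates problem on graphs of odd order and minimum degree at least $n-c$ has no compression of size $O(c^{5/2-\varepsilon})$, and no kernel with $O(c^{5/4-\varepsilon})$ vertices. This holds even if all missing edges meet one vertex.
\end{theorem}
\begin{proof}
We first show that schemes can express circuits. A \emph{rule} $g\wedge g'\to s\vee s'$ is implemented by two boards of order $1$, with activators $g,g'$ and selectors $s,s'$, whose two cells are in conflict. The single cell of such a board can be raised or not, by a stable matching. So conditions (a) and (b) of Claim~\ref{cl:scheme} can be met on these boards exactly when the rule holds.

The rules $\one\wedge\one\to v\vee\bar v$ and $v\wedge\bar v\to\zero\vee\zero$ make a new variable $\bar v$ the negation of $v$. A clause $\lambda_1\vee\lambda_2\vee\lambda_3$ is then the rule $\bar\lambda_1\wedge\one\to\lambda_2\vee\lambda_3$. With one variable per gate, we can thus require a circuit of size $m$ to accept. By~\eqref{eq:c}, this increases $c$ by $O(m)$.

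Now take $q^5$ formulas $\varphi_{i,j,a,b,t}$ of length $\ell$, indexed by $[q]^5$. We may assume that they are all over the variables $\xi=(\xi_1,\dots,\xi_\ell)$. Let $\Gamma$ be the set of all $O(\ell^3)$ clauses with at most three literals over $\xi$. The scheme has the variables $\xi$, five vectors $I,J,A,A',T$ of $q$ variables each, and the variables
\[
s_{a,t}=\neg(A_a\wedge T_t),\qquad s'_{b,t}=\neg(A'_b\wedge T_t),\qquad g_{\gamma,i}=I_i\wedge\neg\gamma(\xi)\quad(\gamma\in\Gamma).
\]
A circuit of size $O(\ell^3q^2)$ enforces these equations, and also that each of the five vectors contains exactly one $1$. Add the following boards of order $q$, and the following conflicts.
\begin{itemize}
\item For $\gamma\in\Gamma$ and $i\in[q]$, the \emph{left board} $(\gamma,i)$ has activator $g_{\gamma,i}$. Its cell $(a,t)$ has selector $s_{a,t}$.
\item For $j\in[q]$, the \emph{right board} $j$ has activator $J_j$. Its cell $(b,q+1-t)$ has selector $s'_{b,t}$.
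\item Whenever $\gamma$ is a clause of $\varphi_{i,j,a,b,t}$, cell $(a,t)$ of the left board $(\gamma,i)$ is in conflict with cell $(b,q+1-t)$ of the right board $j$.
\end{itemize}
The instance is built in polynomial time, and $c=O(\ell^3q^2)$ by~\eqref{eq:c}.

Suppose that it has a popular matching. Take the assignment from Claim~\ref{cl:scheme}, and let $(i,j,a,b,t)$ be the positions of the ones in the five vectors. If $\xi$ falsified a clause $\gamma$ of $\varphi_{i,j,a,b,t}$, then (a) would raise both cells of the corresponding conflict, contrary to (b). So this formula is satisfiable.

Conversely, let $\xi$ satisfy $\varphi_{i,j,a,b,t}$, and set the other variables accordingly. Match each left board $(\gamma,i)$ with $\gamma$ falsified by $S(t,\{a\})$. Match the right board $j$ by $S(q+1-t,\{b\})$. Match all other left and right boards by $S(1,\emptyset)$, which raises no cell. The boards of the rules can be matched suitably, since all rules hold. Then (a) holds. By~\eqref{eq:lookup}, a conflict with two raised cells would come from a falsified clause of $\varphi_{i,j,a,b,t}$, so (b) holds too. Hence a popular matching exists.

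We may assume that $\varepsilon<1$. Take $q=\ell^h$ with an integer $h\ge4/\varepsilon$. A compression of size $O(c^{5/2-\varepsilon})$ would map the $q^5$ formulas to $O(\ell^8q^{5-2\varepsilon})=O(q^5)$ bits, and the lemma applies with $d=5h$. The bound on vertices follows because an instance with $n'$ vertices can be written with $O(n'^2\log n')$ bits.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}

In graphs of odd order and minimum degree at least $n-c$, the stable part influences the popular part through $\Theta(c^3)$ bits in the worst case. The main question left is the right exponent for the decision problem, which lies between $5/2$ and $3$ unless $\NP\subseteq\coNPpoly$. Theorem~\ref{thm:lossless} shows that a subcubic compression would have to forget some of the popular parts.

Our kernel passes through a generic $\NP$-completeness reduction, and a direct kernel with few vertices would be of interest. It would also be useful to find the core without the ellipsoid method.

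\end{document}
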